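\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lel}{\lesssim_{\log}}
\newcommand{\gel}{\gtrsim_{\log}}
\newcommand{\eql}{\asymp_{\log}}

\begin{document}
\title{Minimax Rates for Deep ReLU Networks with Bounded Path Norm\\
at Every Depth and Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:} We determine, up to logarithmic factors, the metric entropy and the minimax regression rate of ReLU networks with $L$ hidden layers, unrestricted width and bounded path norm, in every dimension $d\ge3$. Both are those of a smoothness class of order $s_L$, where $s_1=(d+3)/2$ and $s_{L+1}=d/2+2-d/s_L$. Hence each added layer makes the class polynomially harder to learn. The risk bound is sharp at every noise level, including zero, and is attained by least squares. For exact data we also obtain the optimal recovery rate in every $L_p$ norm. The upper bounds combine a sparsification of the last layer modulo convex functions with an entropy bound for differences of convex functions that are small outside a set of small measure.

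\vspace{9pt}\noindent\textit{Key words and phrases:} Deep neural networks; metric entropy; nonparametric regression; optimal recovery; path norm; rate of convergence.
\end{quotation}

\section{Introduction}
The path norm of a feedforward network is the sum, over all paths leading to the output, of the absolute product of the weights along the path. It controls generalization without reference to the number of neurons, which makes it a standard measure of size for overparameterized networks. Let $\F_L$ be the class of functions on $[0,1]^d$ that are uniform limits of ReLU networks with $L$ hidden layers and path norm at most one. A basic question is how accurately a member of $\F_L$ can be learned from $N$ samples, and whether the rate depends on the depth. To our knowledge, the answer has been known for $d\ge2$ only when $L=1$.

\subsection{Related literature}
Generalization bounds that depend on the weights and not on the width go back to \cite{Bartlett}. Path norms were studied in \cite{NTS}, and the associated function spaces in \cite{EW}. By sampling paths, \cite{BK} obtained metric entropy of order at most $\ep^{-2}$ and squared risk of order at most $N^{-1/2}$, up to logarithms, at every fixed depth. These bounds are designed for high dimensions, and their exponents involve neither $d$ nor $L$.

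For one hidden layer the theory is sharp. The entropy has order $\ep^{-2d/(d+3)}$ \cite{SX}, and the minimax squared risk is $N^{-(d+3)/(2d+3)}$ up to logarithms \cite{PN,YZ}; see \cite{LLS} for powers of the ReLU. The corresponding uniform approximation bounds come from the approximation of zonoids \cite{Matousek,Siegel}. These arguments use the fact that a neuron has finitely many parameters. A neuron in the second layer already ranges over an infinite-dimensional class, and \cite{HFRP} recently described fast rates for deep overparameterized networks under norm constraints as largely open.

ReLU networks are differences of convex functions \cite{ZNL}, so Bronshtein's theorem \cite{Bronshtein} gives a second entropy bound, of order $\ep^{-d/2}$. Together these results place the entropy exponent of $\F_L$ between $2d/(d+3)$ and $\min(2,d/2)$. They do not decide whether it changes with $L$.

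Rates that remain sharp as the noise vanishes were obtained for Besov classes in \cite{DNPPS}. Recovery from exact samples was studied for convex functions in \cite{BCDDPS}, and for classes defined by the number of network weights in \cite{GV}.

\subsection{Our contributions}
Let $d\ge3$ and define
\begin{equation}\label{eq:s}
s_1=\frac{d+3}{2},\qquad s_{L+1}=\frac d2+2-\frac{d}{s_L}.
\end{equation}
We show that the entropy of $\F_L$ is $\ep^{-d/s_L}$ up to logarithms, in every $L_p$ norm. The exponent increases strictly with $L$ and tends to $\min(2,d/2)$. Thus the earlier upper bound is sharp at no finite depth, but becomes sharp in the limit.

For $L\ge2$ and noise level $\sigma$, we show that the minimax $L_2$ error is, up to logarithms,
\begin{equation}\label{eq:rate}
\Big(\frac{\sigma^2}{N}\Big)^{\frac{s_L}{2s_L+d}}+N^{-\frac12-\frac{2s_{L-1}-d}{2d(s_{L-1}-1)}}.
\end{equation}
The second term is the error from exact data. It decays faster than $N^{-1/2}$, but more slowly than the rate $N^{-s_L/d}$ of a H\"older class with the same entropy. We determine its analogue for all $1\le p\le\infty$.

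Section \ref{sec:net} introduces the network classes and Section \ref{sec:model} the regression model. Section \ref{sec:main} states the results and gives two examples. Section \ref{sec:disc} lists what remains open. All proofs are in Section \ref{sec:proofs}.

\section{Review of ReLU Networks with Bounded Path Norm}\label{sec:net}
Write $\Omega=[0,1]^d$ and $t_+=\max(t,0)$. A network with $L$ hidden layers computes
\[
z_0=x,\qquad z_l=(W_lz_{l-1}+v_l)_+\quad(1\le l\le L),\qquad f(x)=W_{L+1}z_L+v_{L+1}.
\]
In its path norm we count the paths that start at an input coordinate or at a bias. By positive homogeneity, every hidden unit can be rescaled so that its input has path norm one. This gives the recursive description
\[
\F_0=\{x\mapsto w\cdot x+b:\ |w|_1+|b|\le1\},\qquad
\F_L=\overline{\mathrm{conv}}\,\{\pm g_+:\ g\in\F_{L-1}\},
\]
with closure in $C(\Omega)$. Members of $\F_L$ are bounded by one and are $1$-Lipschitz, so $\F_L$ is compact, convex and symmetric. The functions $1,x_1,\dots,x_d$ are nonnegative on $\Omega$, so $\F_0\subset\F_1\subset\cdots$. Define
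\[
\|f\|_{(L)}=\inf\{V>0:\ f\in V\F_L\}.
\]
Then $\|f\|_\infty\le\|f\|_{(L)}\le\|f\|_{(L-1)}$ and $\|f_+\|_{(L)}\le\|f\|_{(L-1)}$. For a complex function we add the norms of the real and imaginary parts.

Let $\D$ consist of the restrictions to $\Omega$ of differences $u-v$, where $u,v:\R^d\to\R$ are convex and $1$-Lipschitz in the Euclidean norm. This class is convex and symmetric, and it is closed by the Arzel\`a--Ascoli theorem. The identity $(u-v)_+=\max(u,v)-v$ gives
\begin{equation}\label{eq:dc}
\F_L\subset\D\qquad\text{for every }L.
\end{equation}

\section{Regression Model}\label{sec:model}
At design points $X_1,\dots,X_N\in\Omega$ we observe
\[
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,N.
\]
Let $\|\cdot\|_p$ be the norm of $L_p(\Omega)$, and let $\|\cdot\|_{p,N}$ be the $L_p$ norm for the empirical distribution of the design. The least squares estimator is any measurable selection
\[
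\widehat f\in\arg\min_{f\in\F_L}\sum_{i=1}^N\{Y_i-f(X_i)\}^2.
\]
It does not use the noise level. If $f_0\in\F_L$, comparing the criterion at $\widehat f$ and $f_0$ gives
\begin{equation}\label{eq:basic}
\|\widehat f-f_0\|_{2,N}^2\le\frac2N\sum_{i=1}^N\xi_i(\widehat f-f_0)(X_i).
\end{equation}
The entropy of $\F_L$ controls the right side and produces the first term of (\ref{eq:rate}). The second term is the cost of passing from $\|\cdot\|_{2,N}$ to $\|\cdot\|_2$.

\section{Main results: Metric Entropy and Minimax Rates}\label{sec:main}
The letters $c,C$ denote positive constants that depend only on $d,L,p$ and may change between lines. We write $a\lel b$ if $a\le C\ell^Cb$, where $\ell$ is $\log(2/\ep)$, $\log(2N)$ or $\log(2m)$, according as the statement concerns an accuracy $\ep$, a sample size $N$ or a degree $m$. The symbol $\eql$ means that both inequalities hold. The volume of a set $S$ is $|S|$. The entropy $H_p(\ep,\mathcal G)$ is the logarithm of the least number of $L_p$ balls of radius $\ep$ that cover $\mathcal G$.

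We use the following assumptions.
\begin{description}
\item[(A1)] The dimension $d\ge3$ and the depth $L$ are fixed, and $f_0\in\F_L$.
\item[(A2)] The noise vector is centered Gaussian. The largest eigenvalue of its covariance matrix is at most $\sigma^2$, where $0\le\sigma^2\le N$.
\item[(A3)] The design points are independent, uniform on $\Omega$, and independent of the noise.
\end{description}
Assumption (A1) restricts neither width nor sparsity, and other bounds on the path norm follow by scaling. Assumption (A2) allows correlated noise and exact data. Assumption (A3) is used only for upper bounds, since our lower bounds hold for every design. Accordingly, define
\[
R_p(N,\sigma)=\inf_{X_1,\dots,X_N}\ \inf_{\widetilde f}\ \sup\ \E\|\widetilde f-f_0\|_p,
\]
where $\widetilde f$ is any estimator and the supremum is over all $f_0$ and noise laws satisfying (A1) and (A2).

\begin{theorem}\label{thm:entropy}
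Let $d\ge3$, $L\ge1$ and $1\le p\le\infty$. As $\ep\to0$,
\[
H_p(\ep,\F_L)\eql\ep^{-d/s_L}.
\]
\end{theorem}

For $L\ge2$, put
\begin{equation}\label{eq:beta}
\beta_p=\min\Big\{\frac{s_L}{d},\ \ \frac1d+\frac1p-\frac{(1/p-1/d)_+}{s_{L-1}-1}\Big\}.
\end{equation}

\begin{theorem}\label{thm:risk}
Let $d\ge3$ and $L\ge2$. Uniformly over $0\le\sigma^2\le N$,
\[
R_2(N,\sigma)\eql(\sigma^2/N)^{\frac{s_L}{2s_L+d}}+N^{-\beta_2}.
\]
For every $1\le p\le\infty$,
\[
R_p(N,0)\eql N^{-\beta_p}.
\]
Under (A1)--(A3), with probability at least $1-1/N$ over the design, the conditional risk of $\widehat f$ satisfies the corresponding upper bound for all $f_0\in\F_L$.
\end{theorem}

For fixed $\sigma>0$, the proof also shows that $N^{-s_L/(2s_L+d)}$ is the minimax rate, up to logarithms, when the risk is averaged over the random design (A3).

The recursion (\ref{eq:s}) can be written as
\[
s_{L+1}-2=\frac{d}{2s_L}(s_L-2),\qquad s_{L+1}-\frac d2=\frac2{s_L}\Big(s_L-\frac d2\Big).
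\]
It follows that $s_L$ decreases strictly to $\max(2,d/2)$. In particular,
\begin{equation}\label{eq:range}
s_L>2,\qquad 1\le d/s_L<2,\qquad \beta_p\le1.
\end{equation}
For $d=4$ the solution is $s_L=2+6/(3L+1)$. For other $d$ it is determined by
\[
\frac{s_L-2}{s_L-d/2}=\frac{d-1}{3}\Big(\frac d4\Big)^{L-1}.
\]
Since $s_{L-1}>2$, the second entry of (\ref{eq:beta}) is strictly smaller than the first at $p=2$, which gives (\ref{eq:rate}). The exponent $2s_L/(2s_L+d)$ of the squared error at fixed noise takes the following values.
\begin{center}
\begin{tabular}{c|cccc}
 & $L=1$ & $L=2$ & $L=3$ & $L\to\infty$\\\hline
$d=3$ & $2/3$ & $5/8$ & $23/38$ & $4/7$\\
$d=4$ & $7/11$ & $10/17$ & $13/23$ & $1/2$\\
$d=10$ & $13/23$ & $71/136$ & $367/722$ & $1/2$
\end{tabular}
\end{center}

\subsection{Example 1}
Theorem \ref{thm:entropy} separates every two consecutive depths. Suppose that each member of $\F_{L+1}$ is within $\ep$, in $L_1$, of a network with $L$ hidden layers and path norm at most $V\ge1$. Then $H_1(2\ep,\F_{L+1})\le H_1(\ep/V,\F_L)$, and therefore
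\[
V\gel\ep^{-(s_L/s_{L+1}-1)}.
\]
Removing one layer thus costs a power of $1/\ep$ in path norm, however wide the remaining layers are. In particular, the spaces $\{f:\|f\|_{(L)}<\infty\}$ have pairwise inequivalent norms. Separations in norm between one and two hidden layers were given in \cite{OWSS,POWSS}.

\subsection{Example 2}
Suppose that $n$ independent noisy copies of $f_0$ are recorded at the same $N$ points. Let the noise of each copy be Gaussian with covariance eigenvalues at most $\lambda\le nN$. The averaged data satisfy (A2) with $\sigma^2=\lambda/n$. For $d=3$ and $L=2$, Theorem \ref{thm:risk} gives the $L_2$ error
\[
\{\lambda/(nN)\}^{5/16}+N^{-3/4},
\]
up to logarithms. This is minimax, because the lower bound uses white noise of known variance, for which the average is sufficient. Replication improves the rate until $n$ reaches the order $\lambda N^{7/5}$. Beyond that point only new design points help.

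\section{Discussion}\label{sec:disc}
The recursion (\ref{eq:s}) describes what one layer adds. On the lower side, a layer can multiply a function of the previous depth by a plane wave, and so move it to higher frequencies. On the upper side, a layer can be replaced by a small random sample of its units, at the cost of a small multiple of a function in $\D$. The two calculations give the same exponent.

Several questions remain. We have not determined the logarithmic factors or the dependence of the constants on $d$ and $L$. The planar case is not covered, because our upper bound uses $d/s_L\ge1$. For noisy data we treat only the $L_2$ loss. Finally, the results are statistical, and we make no claim that $\widehat f$ can be computed efficiently.

\section{Supplementary Material}\label{sec:proofs}

\subsection{Differences of convex functions with small support}
The first lemma localizes Bronshtein's bound. Its proof uses a functional form of Macbeath regions and their overlap property \cite{ELR}. The idea of counting such regions through their polars comes from polytope approximation \cite{AAFM}. All diameters of function classes refer to $\|\cdot\|_\infty$.

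\begin{lemma}\label{lem:dc}
Let $0<\delta\le1$, $\mu>0$ and $A\ge2$. The class
\[
\big\{w\in\D:\ \|w\|_\infty\le A,\ \ |\{x\in\Omega:|w(x)|>\delta\}|\le\mu\big\}
\]
can be split into at most $\exp\{C(\mu\delta^{-d})^{1/2}\log(A/\delta)\}$ sets of diameter at most $C\delta$.
\end{lemma}

\begin{proof}
Write $w=u-v$, which extends $w$ to a $2$-Lipschitz function on $\R^d$. The function $\phi=u+v+\mathrm{dist}(\cdot,\Omega)$ is convex and $3$-Lipschitz. Put
\[
D_x(z)=\phi(x+z)+\phi(x-z)-2\phi(x),\qquad M_x=\{z:\ D_x(z)\le\delta\}.
\]
Each $M_x$ is closed, convex and symmetric, and contains the ball of radius $\delta/6$. For $x\in\Omega$, the distance term gives $x+M_x\subset\Omega'=[-\delta,1+\delta]^d$.

\emph{Step 1: a covering.} If $y=x+z'/4$, convexity gives
\begin{align*}
\phi(y\pm z/2)&\le\tfrac12\phi(x\pm z)+\tfrac14\phi(x+z')+\tfrac14\phi(x),\\
\phi(y)&\ge\phi(x)+\tfrac14\{\phi(x)-\phi(x-z')\}.
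\end{align*}
Thus $D_y(z/2)\le\{D_x(z)+D_x(z')\}/2$, and $y\in x+M_x/4$ implies $M_x\subset2M_y$. If $y\in x+M_x/8$, it follows that $x\in y+M_y/4$, so also $M_y\subset2M_x$. Let $\tau=1/(8\sqrt d)$. Whenever $x+\tau M_x$ meets $x'+\tau M_{x'}$, we conclude that $M_{x'}\subset4M_x$ and $x'\in x+5\tau M_x$.

Let $T=\{x\in\Omega:|w(x)|>(2\sqrt d+2)\delta\}$. Choose a maximal family $x_1,\dots,x_k\in T$ for which the sets $x_j+\tau M_j$ are disjoint, where $M_j=M_{x_j}$. Then
\begin{equation}\label{eq:cover}
T\subset\bigcup_{j\le k}(x_j+d^{-1/2}M_j).
\end{equation}

\emph{Step 2: the volumes.} For $z\in M_j$ we have $|w(x_j+z)+w(x_j-z)-2w(x_j)|\le\delta$. Hence $|w|>(2\sqrt d+1)\delta$ on at least half of $x_j+\tau M_j$. The homothety of $\Omega'$ onto $\Omega$ moves points by at most $\sqrt d\,\delta$. So the part of $\Omega'$ where $|w|>(2\sqrt d+1)\delta$ has volume at most $3^d\mu$. Disjointness yields
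\begin{equation}\label{eq:primal}
\sum_j|M_j|\le C\mu.
\end{equation}

\emph{Step 3: the polar volumes.} Let $M_j^\circ$ be the polar of $M_j$, and let
\[
P_j=\{\theta:\ \phi(y)\ge\phi(x_j)+\theta\cdot(y-x_j)-\delta\ \text{ for all }y\in\R^d\}.
\]
This is a compact convex subset of the ball of radius $3$. We claim that
\begin{equation}\label{eq:polar}
(\delta/2)M_j^\circ\subset P_j-P_j.
\end{equation}
Take a subgradient $\theta_0$ of $\phi$ at $x_j$, and put $g(z)=\phi(x_j+z)-\phi(x_j)-\theta_0\cdot z\ge0$. For $z$ on the boundary of $M_j$ we have $g(z)+g(-z)=\delta$, and by symmetry we may assume $g(z)\ge\delta/2$. Then $t\delta/2\le g(tz)+\delta$ for all real $t$. By the Hahn--Banach theorem with the convex majorant $g+\delta$, there is a vector $\theta_1$ with $\theta_1\cdot z=\delta/2$ and $\theta_1\cdot y\le g(y)+\delta$ for all $y$. Both $\theta_0$ and $\theta_0+\theta_1$ lie in $P_j$. Comparing support functions at $z$ proves (\ref{eq:polar}).

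A convex body $P$ with centroid zero satisfies $-P\subset dP$. So $P_j$ contains a translate of $(P_j-P_j)/(d+1)$, and hence a set $\vartheta_j+2\gamma\delta M_j^\circ$ with $\gamma=1/(4d+4)$. Put $S_j=\vartheta_j+\gamma\delta M_j^\circ$. For $\theta\in S_j$ and $\psi(y)=\phi(y)-\theta\cdot y$, the inclusion $\theta+\gamma\delta M_j^\circ\subset P_j$ gives
\begin{equation}\label{eq:growth}
\psi(y)\ge\psi(x_j)-\delta+\gamma\delta\|y-x_j\|_{M_j},
\end{equation}
where $\|\cdot\|_{M_j}$ is the norm with unit ball $M_j$.

Suppose that $\theta$ also lies in $S_i$. Then $\psi(x_i)\le\inf\psi+\delta$, so for $z\in M_i$,
\[
\psi(x_i+z)\le2\psi(x_i)+\delta-\psi(x_i-z)\le\inf\psi+3\delta.
\]
By (\ref{eq:growth}), $x_i+M_i\subset x_j+(4/\gamma)M_j$. Exchanging $i$ and $j$ shows that $|M_i|\ge c|M_j|$. As the sets $x_i+\tau M_i$ are disjoint, each $\theta$ lies in at most $C$ of the sets $S_i$. These sets lie in the ball of radius $3$, so
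\[
\sum_j|M_j^\circ|\le C\delta^{-d}.
\]
John's theorem provides ellipsoids with $d^{-1/2}M_j\subset E_j\subset M_j$, and in particular $|M_j||M_j^\circ|\ge c$. By (\ref{eq:primal}) and the Cauchy--Schwarz inequality,
\[
k\le C\sum_j(|M_j||M_j^\circ|)^{1/2}\le C(\mu\delta^{-d})^{1/2}.
\]

\emph{Step 4: encoding.} On $x_j+M_j$, each of $u$ and $v$ exceeds a supporting affine function at $x_j$ by at most $\delta$. So $w$ is within $\delta$ of an affine function $\ell_j$ there, and the coefficients of $\ell_j$ are bounded by $CA$. Fix a $\delta$-dense set $\mathcal X\subset\Omega$ with at most $C\delta^{-d}$ points. For each $j$, record $\mathcal X\cap(x_j+E_j)$ and the coefficients of $\ell_j$ rounded to multiples of $\delta$.

Ellipsoids have VC dimension at most $C$. By Sauer's lemma, each of the $k$ entries of the record takes at most $(A/\delta)^C$ values. By (\ref{eq:cover}), $|w|\le C\delta$ at the points of $\mathcal X$ outside the recorded sets. The record therefore determines $w$ within $C\delta$ on $\mathcal X$, and hence on $\Omega$. Grouping functions by their records proves the lemma.
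\end{proof}

\subsection{Sparsification modulo convex functions}
Put $b=1/2$ if $L=1$, and $b=d/s_{L-1}$ if $L\ge2$. In both cases $s_L=d/2+2-b$. In the next two lemmas, when $L\ge2$, we assume the induction hypothesis
\begin{equation}\label{eq:ind}
H_\infty(\ep,\F_{L-1})\lel\ep^{-b}.
\end{equation}
We use Maurey's sampling argument at several scales, as in the entropy theory of convex hulls \cite{CKP}. Here the sampling error is required to be small only modulo a multiple of $\D$. The last step is a Lipschitz variant of the approximation of almost convex functions in \cite{HU}.

\begin{lemma}\label{lem:sparse}
Let $0<\ep\le\delta\le1/2$. There is a finite set $\mathcal N\subset C(\Omega)$ with $\log\#\mathcal N\lel\ep^{-2}\delta^{2-b}$ such that every $f\in\F_L$ satisfies
\[
\|f-\widetilde f-(\ep/\delta)w\|_\infty\le C\ep
\]
for some $\widetilde f\in\mathcal N$ and $w\in\D$.
\end{lemma}

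\begin{proof}
Let $J=\lceil\log_2(1/\ep)\rceil$, $\eta_j=2^{-j}$ and $\mathcal A=\{\pm g_+:g\in\F_{L-1}\}$. Put $\pi_0=0$. For $1\le j\le J$, let $\pi_j$ map each member of $\mathcal A$ to a nearest point of a smallest uniform $\eta_j$-net contained in $\mathcal A$.

Choose a random element $\alpha$ of $\mathcal A$, with finitely many values, such that $\|f-\E\alpha\|_\infty\le\ep$. Put
\[
\zeta_j=\pi_j\alpha-\pi_{j-1}\alpha,\qquad \bar f=\sum_{j=1}^J\E\zeta_j.
\]
Then $\|f-\bar f\|_\infty\le2\ep$. Each $\zeta_j$ is $2$-Lipschitz and bounded by $3\eta_j$. By (\ref{eq:dc}), $\zeta_j=u_j-v_j$ with $u_j,v_j$ convex and $2$-Lipschitz.

\emph{Step 1: probes.} A probe is a point $x\in\Omega$ together with a probability measure $\nu$ on $\Omega$ with at most $d+2$ atoms. For a probe, write
\[
\Lambda u=\int u\,d\nu-u(x),\qquad r=\Big|\int y\,d\nu(y)-x\Big|,\qquad q=\int|y-x|^2d\nu(y).
\]
By Jensen's inequality, $\Lambda u_j+2r\ge0$ and $\Lambda v_j+2r\ge0$. Hence $|\Lambda\zeta_j|\le\Lambda(u_j+v_j)+4r$. Also $q\le\Lambda(|\cdot|^2)+2\sqrt d\,r$. Define
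\[
\phi=|\cdot|^2+\sum_{j=1}^J\E(u_j+v_j),\qquad K=2\sqrt d+4J,\qquad \kappa=\frac{\ep}{K\delta}\le1.
\]
The function $\phi$ is convex and $K$-Lipschitz on $\Omega$, and every probe satisfies
\begin{equation}\label{eq:mass}
q+\sum_j\E|\Lambda\zeta_j|\le\Lambda\phi+Kr.
\end{equation}

\emph{Step 2: sampling.} Let $\bar\zeta_j$ be the average of
\[
n_j=\big\lceil C_1J^4\ep^{-2}\min(\eta_j^2,\ \eta_j\delta,\ \delta^{3/2})\big\rceil
\]
independent copies of $\zeta_j$, and put $\widetilde f=\sum_j\bar\zeta_j$. For a fixed probe, $|\Lambda\zeta_j|\le B_j=\min(6\eta_j,2\sqrt q)$, so the variance of $\Lambda\zeta_j$ is at most $B_j\E|\Lambda\zeta_j|$. By the Hoeffding and Bernstein inequalities, with probability at least $1-4e^{-t}$,
\begin{equation}\label{eq:dev}
|\Lambda(\bar\zeta_j-\E\zeta_j)|\le
\min\Big\{B_j\sqrt{\frac{2t}{n_j}},\ \ \kappa\E|\Lambda\zeta_j|+\frac{2B_jt}{\kappa n_j}\Big\}.
\end{equation}
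Probes are described by a bounded set of parameters of fixed dimension, which has an $(\ep/J)$-net of size $e^{CJ}$. Taking $t$ to be a large multiple of $J$, we find an outcome for which (\ref{eq:dev}) holds for all $j$ and all probes in this net.

Now take $C_1$ large. There are three cases, according to which term attains the minimum in $n_j$.
\begin{itemize}
\item If it is $\eta_j^2$, the first bound in (\ref{eq:dev}) is at most $\ep/J$.
\item If it is $\eta_j\delta$, then $2B_jt/(\kappa n_j)\le12tK\ep/(C_1J^4)\le\ep/J$.
\item If it is $\delta^{3/2}$, then $2B_jt/(\kappa n_j)\le4tK^{3/2}\sqrt{\ep\kappa q}/(C_1J^4)\le(\ep+\kappa q)/J$.
\end{itemize}
Summing over $j$ and using (\ref{eq:mass}), we obtain
\begin{equation}\label{eq:probe}
|\Lambda(\bar f-\widetilde f)|\le C\ep+\kappa(\Lambda\phi+Kr)
\end{equation}
on the net. Both sides are $CJ$-Lipschitz in the parameters of the probe. So (\ref{eq:probe}) holds for all probes, with a larger $C$.

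\emph{Step 3: convexification.} Put $h=\bar f-\widetilde f+\kappa\phi$ and
\[
h^*(x)=\inf_\nu\Big\{\int h\,d\nu+\kappa K\Big|\int y\,d\nu(y)-x\Big|\Big\},\qquad x\in\R^d,
\]
where $\nu$ ranges over finitely supported probability measures on $\Omega$. This function is convex and $\kappa K$-Lipschitz, and $h^*\le h$ on $\Omega$. By Carath\'eodory's theorem in $\R^{d+1}$, measures with at most $d+2$ atoms suffice in the infimum. Hence (\ref{eq:probe}) gives $h^*\ge h-C\ep$ on $\Omega$.

The restriction of $\kappa\phi$ to $\Omega$ has a convex $\kappa K$-Lipschitz extension to $\R^d$, and $\kappa K=\ep/\delta$. Thus $h^*-\kappa\phi$ belongs to $(\ep/\delta)\D$ and is within $C\ep$ of $f-\widetilde f$.

\emph{Step 4: counting.} The nets and the numbers $n_j$ do not depend on $f$. Let $\mathcal N$ contain all functions $\widetilde f$ that can be formed from them. Since $\eta_j\ge\ep/2$, rounding changes $n_j$ by at most a constant factor. For $L=1$, each net has logarithmic size at most $CJ$, so $\log\#\mathcal N\lel\ep^{-2}\delta^{3/2}$. For $L\ge2$, we have $1\le b\le2$ by (\ref{eq:range}), and (\ref{eq:ind}) gives
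\[
\log\#\mathcal N\lel\ep^{-2}\sum_j\min(\eta_j^2,\eta_j\delta)\,\eta_j^{-b}\le J\ep^{-2}\delta^{2-b}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:local}
There are constants $C_0\ge1$ and $c_0>0$ with the following property. For $0<\ep\le1$ and $\mu>0$, the class
\[
\F_L(\ep,\mu)=\{f\in\F_L:\ |\{|f|>\ep\}|\le\mu\}
\]
can be split into at most $e^H$ sets of diameter at most $C_0\ep$, where
\begin{align}
H&\lel(\mu\ep^{-d})^{1/2},\label{eq:H1}\\
H&\lel\ep^{-2}\delta^{2-b}+(\mu\delta^{-d})^{1/2}\qquad\text{whenever }\ep\le\delta\le c_0.\label{eq:H2}
\end{align}
\end{lemma}

\begin{proof}
The bound (\ref{eq:H1}) follows from (\ref{eq:dc}) and Lemma \ref{lem:dc}. For (\ref{eq:H2}), group the members of $\F_L(\ep,\mu)$ by the function $\widetilde f$ assigned to them in Lemma \ref{lem:sparse}. Fix a member $f_1$ of each nonempty group. For any $f$ in that group, $f-f_1$ is within $C\ep$ of $(2\ep/\delta)w$ for some $w\in\D$. This $w$ is bounded by $C/\ep$. It is also bounded by $C\delta$ outside the set $\{|f|>\ep\}\cup\{|f_1|>\ep\}$, which has volume at most $2\mu$. Choose $c_0\le1/2$ so that $Cc_0\le1$, and apply Lemma \ref{lem:dc} with threshold $C\delta$ within each group.
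\end{proof}

\subsection{Random trigonometric polynomials}
Let $m$ be a power of two, $I_m=\{0,\dots,m-1\}^d$ and $e_k(x)=\exp(2\pi\mathrm{i}\,k\cdot x)$. Define
\[
F_m=m^{-d/2}\sum_{k\in I_m}\gamma_ke_k,\qquad G_m=\mathrm{Re}\,F_m,
\]
where the real and imaginary parts of the $\gamma_k$ are independent standard normal variables. The discrete Fourier transform is unitary. So for every $y$, the values $G_m(y+k/m)$, $k\in I_m$, are independent standard normal variables. Dudley's entropy bound gives $\E\|F_m\|_\infty\le C\sqrt{\log(2m)}$.

\begin{lemma}\label{lem:trig}
For every $L\ge1$, $\E\|F_m\|_{(L)}\lel m^{s_L}$.
\end{lemma}

\begin{proof}
For $L=1$ we use the Sobolev embedding of \cite{MSX}, and recall its proof. For a unit vector $\omega$ and a smooth function $h$, Taylor's formula with integral remainder gives
\[
\|h(\omega\cdot x)\|_{(1)}\le C\Big\{|h(0)|+|h'(0)|+\int_{-\sqrt d}^{\sqrt d}|h''|\Big\}.
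\]
In particular, $\|e_k\|_{(1)}\le Cm^2$ for $k\in I_m$. A Schwartz function $f$ with Fourier transform $\Phi$ satisfies
\[
f(x)=\int_{S^{d-1}}h_\omega(\omega\cdot x)\,d\omega,\qquad
h_\omega(t)=\int_0^\infty\Phi(\rho\omega)\rho^{d-1}e^{2\pi\mathrm{i}\rho t}d\rho.
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|f\|_{(1)}\le C\int\|h_\omega\|_{W^{2,2}(\R)}\,d\omega\le C\|f\|_{W^{s_1,2}(\R^d)}.
\]
Apply this to $\chi F_m$, where $\chi$ is a fixed smooth cutoff equal to one on $\Omega$. Its expected squared Sobolev norm is $2m^{-d}\sum_k\|\chi e_k\|_{W^{s_1,2}}^2\le Cm^{2s_1}$. This settles $L=1$.

Let $L\ge2$. For $|w|\le2$ we have $w^2=2\int_0^2\{(w-t)_++(-w-t)_+\}dt$. Taking $w=u/\|u\|_\infty\pm v/\|v\|_\infty$ and subtracting gives the product rule
\[
\|uv\|_{(L)}\le C\big(\|u\|_\infty\|v\|_{(L-1)}+\|v\|_\infty\|u\|_{(L-1)}\big),
\]
first for real and then for complex functions. Let $m_1$ be the largest power of two not exceeding $m^{2/s_{L-1}}$, and let $m_2=m/m_1$. Splitting $I_m$ into cubes of side $m_1$ gives
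\[
F_m=m_2^{-d/2}\sum_{l\in I_{m_2}}e_{m_1l}\,F^{(l)},
\]
where each $F^{(l)}$ is distributed as $F_{m_1}$. By the product rule and induction,
\[
\E\|F_m\|_{(L)}\lel m_2^{d/2}\big(m_1^{s_{L-1}}+m^2\big)\le Cm^{d/2-d/s_{L-1}+2}=Cm^{s_L}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:families}
For $L\ge1$ and every power of two $m$, there are $A\eql m^{s_L}$ and $1\le B\lel1$ such that the following hold.
\begin{description}
\item[(a)] The class $\F_L$ contains at least $e^{m^d}/2$ functions that are bounded by $m^{-s_L}$ and have pairwise $L_1$ distances greater than $e^{-2}/A$.
\item[(b)] Let $Z\subset\Omega$ have at most $m^d/2$ points. Let $S$ be the intersection of $\Omega$ with a measurable set invariant under translation by $m^{-1}\mathbb Z^d$. Then some function $g$ vanishes on $Z$, has $\|g\|_{(L)}\le A$ and $\|g\|_\infty\le B$, and exceeds $1/4$ on a subset of $S$ of volume at least $|S|/20$.
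\end{description}
\end{lemma}

\begin{proof}
Take $B=100\,\E\|G_m\|_\infty$ and $A=\max\{100\,\E\|G_m\|_{(L)},\,Bm^{s_L}\}$. Their orders follow from Lemma \ref{lem:trig} and the bound preceding it.

(a) For fixed $g$, the quantity $m^d\|G_m-g\|_1$ is the average over $y\in[0,1/m)^d$ of $\sum_{k\in I_m}|G_m-g|(y+k/m)$. A standard normal variable $\xi$ satisfies $\E e^{-\lambda|\xi-a|}\le1/\lambda$ for all real $a$ and $\lambda>0$. Jensen's inequality and independence give
\[
\E\exp(-\lambda m^d\|G_m-g\|_1)\le\lambda^{-m^d}.
\]
With $\lambda=e^2$, we obtain $\Pr(\|G_m-g\|_1\le e^{-2})\le e^{-m^d}$. The realizations with $\|G_m\|_{(L)}\le A$ and $\|G_m\|_\infty\le B$ have probability at least $1/2$. A maximal $e^{-2}$-separated family of them therefore has at least $e^{m^d}/2$ members. Divide these by $A$.

(b) Put $G=G_m-\E[G_m\mid G_m(z),z\in Z]$. This Gaussian function vanishes on $Z$. Its expected norms are at most twice those of $G_m$, so both norm bounds hold with probability at least $24/25$.

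For each $y$, Bessel's inequality gives
\[
\sum_{k\in I_m}\mathrm{Var}\,G(y+k/m)\ge m^d-\#Z\ge m^d/2.
\]
Each variance is at most one, so at least a third of them are at least $1/4$. At those points $\Pr(G>1/4)\ge0.3$. Integrating over $y\in S\cap[0,1/m)^d$ gives $\E|S\cap\{G>1/4\}|\ge|S|/10$. This volume is therefore at least $|S|/20$ with probability at least $1/20$. Since $1/20>1/25$, some realization has all the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:entropy}}
It suffices to prove the upper bound for $p=\infty$ and the lower bound for $p=1$.

For the upper bound we use induction on $L$. Take $\mu=1$ and $\delta=\ep^{2/s_L}$ in Lemma \ref{lem:local}. Since $s_L>2$, we have $\ep\le\delta\le c_0$ for small $\ep$. Both terms of (\ref{eq:H2}) equal $\ep^{-d/s_L}$. This proves the upper bound at depth $L$, which is hypothesis (\ref{eq:ind}) for depth $L+1$. No hypothesis is needed at $L=1$.

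For the lower bound, apply Lemma \ref{lem:families}(a) with the largest $m$ for which $e^{-2}/A>2\ep$. This $m$ satisfies $m\gel\ep^{-1/s_L}$. \qed

\subsection{Comparison of empirical and population norms}
\begin{lemma}\label{lem:norm}
Let $L\ge2$ and $1\le p\le\infty$. Under (A3), with probability at least $1-1/N$,
\[
\|f\|_p\lel\|f\|_{p,N}+N^{-\beta_p}\qquad\text{for all }f\in\F_L.
\]
\end{lemma}

\begin{proof}
We may assume that $N$ is large. For $p=\infty$ we have $\beta_\infty=1/d$. With the stated probability, every cell of a grid of mesh $C(\log N/N)^{1/d}$ contains a design point, and the Lipschitz property gives the claim. Now let $p<\infty$.

\emph{Step 1: the exponent.} For real $k\in[1,N]$, put
\[
\delta_k=(Nk)^{-1/d},\qquad \ep_k=\min\{\delta_k,\ (\delta_k^{2-b}/k)^{1/2}\}.
\]
The function $k\mapsto\ep_k(k/N)^{1/p}$ is a power of $k$ on each side of $k_*=N^{1/(s_{L-1}-1)}$. Its values at $1$, $k_*$ and $N$ are
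\[
N^{-1/d-1/p},\qquad N^{-1/d-1/p}k_*^{1/p-1/d},\qquad N^{-s_L/d}.
\]
Its maximum is therefore $N^{-\beta_p}$.

\emph{Step 2: the local entropy.} Let $\Gamma=(\log N)^{C_*}$ with $C_*\ge4$ large. Call $(\ep,\mu)$ admissible if both numbers belong to $\{1,1/2,1/4,\dots\}$ and
\[
\ep\mu^{1/p}\ge\Gamma N^{-\beta_p},\qquad k:=N\mu\ge\Gamma^{1/2}.
\]
Then $\ep,\mu\ge1/N$, so there are at most $C\log^2N$ admissible pairs. By Step 1, each satisfies $\ep\ge\Gamma\ep_k$.

Fix a power of two $Q\ge2C_0$. Lemma \ref{lem:local} splits $\F_L(\ep/Q,2Q^p\mu)$ into at most $e^H$ sets of diameter at most $\ep/2$. Put $\delta=\Gamma^{1/2}\delta_k$. Then $\delta\le c_0$ and $(\mu\delta^{-d})^{1/2}=k\Gamma^{-d/4}$.

If $\ep/Q\ge\delta$, then (\ref{eq:H1}) gives $H\lel k\Gamma^{-d/4}$. Otherwise $\Gamma\ep_k\le\ep<Q\Gamma^{1/2}\delta_k$. This forces $\ep_k<\delta_k$, and so $\ep_k^2=\delta_k^{2-b}/k$. Hence $\ep^{-2}\delta^{2-b}\le k/\Gamma$, and (\ref{eq:H2}) gives $H\lel k(\Gamma^{-1}+\Gamma^{-d/4})$. The hidden logarithmic factors do not depend on $C_*$. For large $C_*$ we thus have $H\le k/16$ in both cases.

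\emph{Step 3: the good event.} Consider each of these sets that contains a function $f_1$ with $|\{|f_1|>\ep\}|\ge\mu$, and fix one such $f_1$ in it. By Chernoff's bound, $\{|f_1|>\ep\}$ contains at least $k/2$ design points, except with probability $e^{-k/8}$. By a union bound, this holds for all these sets and all admissible pairs, except with probability at most
\[
C(\log N)^2\exp(-\Gamma^{1/2}/16)\le1/N.
\]
We work on this event.

\emph{Step 4: an arbitrary function.} For nonzero $f\in\F_L$, let $\ep\in\{1,1/2,\dots\}$ maximize $\ep|\{|f|>\ep\}|^{1/p}$, and call the maxim$\,$um $\omega$. Summing over dyadic levels gives
\[
\|f\|_p\le C\omega(\log N)^{1/p}+2/N.
\]
The claim follows if $\omega<2\Gamma N^{-\beta_p}$. Otherwise choose a dyadic $\mu$ with $\mu\le|\{|f|>\ep\}|<2\mu$. Then $\ep\mu^{1/p}\ge\Gamma N^{-\beta_p}$. The Lipschitz property and the maximality of $\ep$ give
\[
c\ep^d\le|\{|f|>\ep/2\}|\le2^{p+1}\mu.
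\]
Since $\beta_p\le1/d+1/p\le4/3$, these inequalities imply $N\mu\ge c\Gamma^{3/4}$. Thus $(\ep,\mu)$ is admissible.

Maximality also gives $f\in\F_L(\ep/Q,2Q^p\mu)$. So $f$ is within $\ep/2$ of one of the functions $f_1$ of Step 3, and $|f|>\ep/2$ at $N\mu/2$ or more design points. Hence $\|f\|_{p,N}\ge c\omega$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}
\emph{Upper bounds.} Fix a design for which Lemma \ref{lem:norm} holds, and apply that lemma to $(\widehat f-f_0)/2\in\F_L$. If $\sigma=0$, the empirical error vanishes and the bound follows for every $p$.

For $\sigma>0$ and $0<r\le1$, let
\[
U(r)=\sup\Big\{\frac1N\sum_i\xi_ig(X_i):\ g\in2\F_L,\ \|g\|_{2,N}\le r\Big\}.
\]
We control correlated noise through its largest eigenvalue, as in \cite{WCS}. By (A2), the increment of this Gaussian process between $g$ and $g'$ has standard deviation at most $\sigma N^{-1/2}\|g-g'\|_{2,N}$. Since $d/s_L<2$, Dudley's bound and Theorem \ref{thm:entropy} give
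\[
\E U(r)\le C\sigma N^{-1/2}r^{1-d/(2s_L)}\log^C(2/r).
\]
If $\|\widehat f-f_0\|_{2,N}>r$, we may shrink $\widehat f-f_0$ to empirical norm $r$ within $2\F_L$. So (\ref{eq:basic}) yields $\|\widehat f-f_0\|_{2,N}\le r+2U(r)/r$ in all cases. With
\[
r=\max\{(\sigma^2/N)^{s_L/(2s_L+d)},\ 1/N\},
\]
we obtain $\E\|\widehat f-f_0\|_{2,N}\lel r$. Lemma \ref{lem:norm} and $\beta_2\le1$ give the stated bound. The exceptional designs add at most $2/N$ to the unconditional risk.

\emph{Lower bound due to the design.} Fix any $N$ points. If $f\in\F_L$ vanishes at all of them, then $f$ and $-f$ give the same distribution of the data. Every estimator then has maximal $L_p$ risk at least $\|f\|_p$, for every $\sigma$. We construct two such functions.

First, take the least power of two $m$ with $m^d\ge2N$. Apply Lemma \ref{lem:families}(b) with $Z$ equal to the design and $S=\Omega$. The function $g/A$ belongs to $\F_L$, vanishes on the design, and satisfies
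\begin{equation}\label{eq:low1}
\|g/A\|_p\gel N^{-s_L/d}.
\end{equation}

The second function is a lattice of hat functions whose heights are set by a network of depth $L-1$; hat functions are also the basis of the lower bounds in \cite{GV}. Let $h=N^{-1/d}/4$, and let $m$ be any power of two with $m^{s_{L-1}-1}\le N^{1/d}$. Then $hm\le1/4$. For $y\in\Omega$, put
\[
t(x)=\sum_{i=1}^d\mathrm{dist}(x_i-y_i,\ m^{-1}\mathbb Z).
\]
Each summand has slopes $\pm1$ and at most $2m+1$ knots in $[0,1]$. Hence $\|t\|_{(L-1)}\le\|t\|_{(1)}\le Cm$. For uniform $y$, the expected number of design points in $\{t<h\}$ is at most $N(2hm)^d\le m^d/2$. Fix $y$ for which the set $Z$ of these points has at most $m^d/2$ elements.

Apply Lemma \ref{lem:families}(b) at depth $L-1$, with this $Z$ and with $S=\{t\le h/(8B)\}$. Define
\[
f=(hg/B-t)_+.
\]
This function vanishes on $Z$ and on $\{t\ge h\}$, and so on the whole design. It is at least $h/(8B)$ on a set of volume at least $|S|/20\gel(hm)^d$. Moreover,
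\[
\|f\|_{(L)}\le hA+Cm\lel hm^{s_{L-1}}+m\le2m.
\]
Consequently,
\begin{equation}\label{eq:low2}
\|f\|_p/\|f\|_{(L)}\gel N^{-1/d-1/p}\,m^{d/p-1}.
\end{equation}
Take $m=1$ if $p\ge d$, and the largest allowed $m$ if $p<d$. Together, (\ref{eq:low1}) and (\ref{eq:low2}) give $R_p(N,\sigma)\gel N^{-\beta_p}$.

\emph{Lower bound due to the noise.} By the preceding bound, we may assume that $(\sigma^2/N)^{s_L/(2s_L+d)}\ge1/N$. Let the noise have covariance $\sigma^2I$. Let $m\ge2$ be the least power of two with $m^{2s_L+d}\ge8N/\sigma^2$, so that $\log(2m)\le C\log(2N)$.

For any design, the data distributions given by two functions of Lemma \ref{lem:families}(a) have Kullback--Leibler divergence at most $2Nm^{-2s_L}/\sigma^2\le m^d/4$. Since $m^d\ge8$, Fano's inequality bounds the average error probability of every test from below by
\[
1-\frac{m^d/4+\log2}{m^d-\log2}\ge\frac12.
\]
The average $L_2$ risk over this family is therefore at least
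\[
\frac{e^{-2}}{4A}\gel(\sigma^2/N)^{s_L/(2s_L+d)}.
\]
The family does not depend on the design, so the same bound holds after averaging over a random design. Combining the two lower bounds completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{AAFM} R.~Arya, S.~Arya, G.~D. da~Fonseca, and D.~M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. \emph{ACM Transactions on Algorithms}, 18, 2022.

\bibitem{BK} A.~R. Barron and J.~M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.

\bibitem{Bartlett} P.~L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. \emph{IEEE Transactions on Information Theory}, 44, 1998.

\bibitem{BCDDPS} A.~Bonito, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and J.~W. Siegel. Sampling and reconstruction of convex functions. arXiv:2606.04190, 2026.

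\bibitem{Bronshtein} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17, 1976.

\bibitem{CKP} B.~Carl, I.~Kyrezi, and A.~Pajor. Metric entropy of convex hulls in Banach spaces. \emph{Journal of the London Mathematical Society}, 60, 1999.

\bibitem{DNPPS} R.~DeVore, R.~D. Nowak, R.~Parhi, G.~Petrova, and J.~W. Siegel. Optimal recovery meets minimax estimation. arXiv:2502.17671, 2025.

\bibitem{EW} W.~E and S.~Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks: function representation, approximation theory and gradient descent dynamics. \emph{CSIAM Transactions on Applied Mathematics}, 1, 2020.

\bibitem{ELR} G.~Ewald, D.~G. Larman, and C.~A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika}, 17, 1970.

\bibitem{GV} P.~Grohs and F.~Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. \emph{Foundations of Computational Mathematics}, 24, 2024.

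\bibitem{HFRP} S.~Huang, L.~Fiorito, L.~Rosasco, and T.~Poggio. Learning sparse compositional functions with norm-constrained neural networks. arXiv:2605.25608, 2026.

\bibitem{HU} D.~H. Hyers and S.~M. Ulam. Approximately convex functions. \emph{Proceedings of the American Mathematical Society}, 3, 1952.

\bibitem{LLS} W.~Li, F.~Liu, and L.~Shi. Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces: approximation and path-norm controlled generalization. arXiv:2605.18468, 2026.

\bibitem{MSX} T.~Mao, J.~W. Siegel, and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

\bibitem{Matousek} J.~Matou\v{s}ek. Improved upper bounds for approximation by zonotopes. \emph{Acta Mathematica}, 177, 1996.

\bibitem{NTS} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{Conference on Learning Theory}, 2015.

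\bibitem{OWSS} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. In \emph{International Conference on Learning Representations}, 2020.

\bibitem{PN} R.~Parhi and R.~D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE Transactions on Information Theory}, 69, 2023.

\bibitem{POWSS} S.~Parkinson, G.~Ongie, R.~Willett, O.~Shamir, and N.~Srebro. Depth separation in norm-bounded infinite-width neural networks. In \emph{Conference on Learning Theory}, 2024.

\bibitem{Siegel} J.~W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. \emph{Constructive Approximation}, 2025.

\bibitem{SX} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics}, 24, 2024.

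\bibitem{WCS} S.~Wang, G.~Cao, and Z.~Shang. Estimation of the mean function of functional data via deep neural networks. arXiv:2012.04573, 2020.

\bibitem{YZ} Y.~Yang and D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem{ZNL} L.~Zhang, G.~Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In \emph{International Conference on Machine Learning}, 2018.
\end{thebibliography}
\end{document}
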